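# How many synapses can a distributed adaptive observer estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed adaptive observer of Burghi, O'Leary and Sepulchre keeps one scalar gain per membrane current instead of a full covariance matrix. We study it on a voltage-clamped neuron with $n$ synapses, whose inputs are independent, identically distributed, exponentially mixing and spectrally nondegenerate. The observer has a common gain $\gamma$ and a small forgetting rate $\alpha$. We show that, for large $n$, the almost sure growth rate of the parameter error is $\Lambda\alpha/n-\kappa/(\gamma n^2)$, with explicit constants and an error bound uniform in $\alpha$ and $n$. The constant $\Lambda$ is positive for brief Poisson spikes below a critical firing rate, and for brief spikes in long bursts at any mean rate. For such inputs the observer converges at a rate of order $n^{-2}$ below a critical size $n=\alpha^{-1+o(1)}$, and diverges above it. The centralized observer converges for every $n$. Rescaling the gains restores convergence at a rate of order $1/n$, the best order possible in this family.

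## I. Introduction

Adaptive observers based on recursive least squares can track the maximal conductances of a neuronal circuit online [2]. They need about $n^2$ states for $n$ parameters. To reach large networks, Burghi, O'Leary and Sepulchre [1] proposed a distributed observer with one gain per membrane current, which needs only $O(n)$ states. They proved convergence under a strengthened excitation condition and simulated neurons with one synapse each. Later work examined robustness to model error [3].

A cortical neuron receives thousands of synapses, and in the distributed observer all of them adapt to the same voltage error. We ask what happens to convergence as their number grows. We take a seemingly favourable case: independent inputs, an exact model, no noise, and slow forgetting. We compute the Lyapunov exponent of the error to leading order, and find that it can change sign when the number of synapses reaches about $1/\alpha$.

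To our knowledge, this exponent has not been computed for any diagonal least squares rule with temporally correlated regressors. Such rules appear in [4]. The stability results for them in [1], and for the decoupled Kalman filter in [5], are sufficient conditions. High-dimensional limits of adaptive learning rates have been obtained for fresh independent samples [6], [7]. The instability found in [8] is in mean square and comes from randomly missing gradients. Three earlier ideas are used here:

- High gain slows a persistently excited gradient flow; see [9] for sharp worst-case bounds.
- The error of a long adaptive filter obeys a convolution equation, as in Butterweck's theory of fixed-gain LMS [10].
- Our constants are evaluated with Mori's fluctuation–dissipation identity [11].

Section II sets up the problem, and Section III states the results. Section IV applies them to spiking inputs, and Section V discusses their scope. Proofs are in the Appendix.

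*Notation:* $|\cdot|$ is the Euclidean norm, $\mathcal L$ the Laplace transform, and $*$ convolution with a kernel on $[0,\infty)$. If $Y$ is a function of one presynaptic input, we also write $Y$ for the vector of its $n$ copies $Y_j$. We set $\langle Y\rangle=n^{-1}\sum_jY_j$ and $\langle Y\rangle^\circ=\langle Y\rangle-\mathbb EY_1$. Positive constants $c,C$ may change from line to line. They depend only on $\gamma$, the synaptic kinetics and the law of one input.

## II. Background

We consider one neuron of the network model of [1], with unit capacitance:

$$
\begin{aligned}
\dot v&=\textstyle\sum_{j=1}^n\Phi_j\theta_j+I+u,\qquad \Phi_j=-s_j(v-v_{\rm syn}),\\
\dot s_j&=a_{\rm syn}\sigma(v_j)(1-s_j)-bs_j .
\end{aligned}\tag{1}
$$

Here $\theta_j$ are the unknown maximal conductances, $v_j$ the measured presynaptic voltages, $\sigma$ a sigmoid, and $a_{\rm syn},b>0$. The intrinsic and leak currents $I$ are known. The input $u$ clamps $v$ at a constant value different from $v_{\rm syn}$.

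**Assumption 1.** The $v_j$ are independent copies of a bounded stationary process with continuous paths. For every $\tau\ge0$ and every event $E$ determined by $(v_1(t))_{t\ge\tau}$,
$$|\mathbb P(E\mid v_1(t),\,t\le0)-\mathbb P(E)|\le Ce^{-c\tau}.$$

Let $\hat s_j$ be a copy of the gating dynamics started in $[0,1]$, and let $\hat\Phi_j=-\hat s_j(v-v_{\rm syn})$. The observer is

$$
\begin{aligned}
\dot{\hat v}&=\hat\Phi^\top\hat\theta+I+u+\gamma\big(1+\textstyle\sum_jP_j\Psi_j^2\big)(v-\hat v),\\
\dot{\hat\theta}_j&=\gamma P_j\Psi_j(v-\hat v),\\
\dot\Psi_j&=-\gamma\Psi_j+\hat\Phi_j,\qquad \Psi_j(0)=0,\\
\dot P_j&=\alpha P_j-N\alpha P_j^2\Psi_j^2,\qquad P_j(0)>0 .
\end{aligned}\tag{2}
$$

For $N=1$ this is the fully distributed observer of [1] with common gains. We allow $N\ge1$ in order to describe a remedy. The centralized observer has a full matrix $P$ with $\dot P=\alpha P-\alpha P\Psi\Psi^\top P$.

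With $x=\theta-\hat\theta$ and $\tilde e=v-\hat v-\Psi^\top x$, both observers satisfy

$$\dot x=-\gamma P\Psi(\Psi^\top x+\tilde e),\qquad \dot{\tilde e}=-\gamma\tilde e+(\Phi-\hat\Phi)^\top\theta .\tag{3}$$

Hence $\tilde e=O(e^{-2c_0t})$ with $c_0=\min(\gamma,b)/4$.

Each $\Psi_j$ converges exponentially to a multiple of a stationary process $\psi_j$, which lies between two positive constants. We normalize $\mathbb E\psi_j^2=1$. Let $r_j$ be the stationary solution of $\dot r_j=\alpha(\psi_j^2-r_j)$, and put $g_j=\psi_j/r_j$. Once transients are removed, the error of (2) obeys

$$\dot x=-\frac1{n\epsilon}\,g\,\psi^\top x,\qquad \epsilon=\frac{N}{\gamma n}.\tag{4}$$

Let $\lambda$ be the top Lyapunov exponent of (4). It exists and is deterministic by Oseledets' theorem [12].

## III. The observer with many synapses

Our first result relates $\lambda$ to the observer and gives a speed limit.

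**Proposition 1.** *Let Assumption 1 hold, and let $n\ge2$, $\alpha>0$ and $N\ge1$.*

*(i) We have $\lambda\ge-C/n$.*

*(ii) Suppose $\lambda>-c_0$, which holds for large $n$ by (i). Then, almost surely, every solution of (2) satisfies $\limsup_{t\to\infty} t^{-1}\log|\theta-\hat\theta(t)|\le\lambda$. The limit exists and equals $\lambda$ for all $\hat\theta(0)$ outside a proper affine subspace.*

*(iii) If $\gamma>\alpha/2$ and $\psi_1$ is not constant, the parameter error of the centralized observer decays almost surely at rate at least $\min(\alpha/2,c_0)$, for every $n$.*

To state the main result, define for one synapse

$$K(\tau)=\mathbb E[\psi(\tau)\psi(0)],\qquad K_2(\tau)=\operatorname{Cov}(\psi(\tau)^2,\psi(0)^2),\qquad H=1+\mathcal L\dot K .$$

Let $S$ be the spectral density of $\psi-\mathbb E\psi$. Then $H(0)=(\mathbb E\psi)^2$ and $\operatorname{Im}H(i\omega)=\omega S(\omega)/2$.

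**Assumption 2.** The process $\psi$ is not constant, and $H(i\omega)\neq0$ for all real $\omega$.

This holds in particular when $S$ has no zeros. We set

$$
\kappa=\mathbb E\dot\psi^2,\qquad
\mu=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2S(\omega)^2}{|H(i\omega)|^2}\,d\omega,\qquad
\Lambda=\frac12\Big(\mu\int_0^\infty K_2(\tau)\,d\tau-K_2(0)\Big).
$$

Both $\kappa$ and $\mu$ are positive.

**Theorem 1.** *Under Assumptions 1 and 2 there are $\alpha_0,\epsilon_0,C>0$, and for each $\eta>0$ a constant $C_\eta$, such that*

$$
\big|\,n\lambda-\Lambda\alpha+\kappa\epsilon\,\big|\le C(\alpha+\epsilon)^{4/3}+C_\eta\,n^{\eta}\,\frac{\sqrt\alpha+\epsilon}{\sqrt n}\tag{5}
$$

*for all $n\ge2$, $\alpha\le\alpha_0$ and $N\ge1$ with $\epsilon\le\epsilon_0$.*

*Proof.* See Appendices B–D. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix $\gamma$ and $\eta>0$. In (i)–(iii), let $N=1$.*

*(i) If $n\to\infty$ and $\alpha\le n^{-1-\eta}$, then $\lambda=-(1+o(1))\,\kappa/(\gamma n^2)$.*

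*(ii) If $n\to\infty$, $\alpha\to0$ and $\alpha\ge n^{-1+\eta}$, then $\lambda=(\Lambda+o(1))\,\alpha/n$.*

*(iii) If $\Lambda>0$, there is an $\alpha_1>0$ such that, for all large $n$,*

$$\lambda>0\ \text{ for } n^{-1+\eta}\le\alpha\le\alpha_1,\qquad \lambda\ge-n^{-2+\eta}\ \text{ for all }\alpha\le\alpha_1 .$$

*In particular, for each fixed $\alpha\le\alpha_1$, the observer of [1] diverges almost surely, from almost every initial estimate, once $n$ is large enough.*

*(iv) Whatever the sign of $\Lambda$, let $N=\epsilon\gamma n$ with $\epsilon$ a sufficiently small constant, and let $\alpha\le c\epsilon$. Then $\lambda\le-\kappa\epsilon/(2n)$ for all large $n$.*

*Proof.* Apply (5) with $\eta/4$ in place of $\eta$, noting that $\sqrt{\alpha/n}=\alpha(n\alpha)^{-1/2}=n^{-1}(n\alpha)^{1/2}$. For the last bound in (iii), use
$$n\lambda\ge\Lambda\alpha/2-C_\eta n^{\eta/4}\sqrt{\alpha/n}-C_\eta/n$$
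and minimize over $\alpha$. ∎

**Remark 1.** Informally, the loop gain $\gamma\sum_jP_j\Psi_j^2$ is about $\gamma n$ when $N=1$. The observer therefore projects $x$ almost instantly onto the moving hyperplane $\psi^\perp$. With equal constant gains this projection is orthogonal and dissipates very little, which gives the term $-\kappa/(\gamma n^2)$. Forgetting makes the gains differ, so the projection becomes oblique. This gives the positive part of $\Lambda$, which is proportional to $\operatorname{Var}r_j$. The negative part comes from the correlation between $g_j$ and $\dot\psi_j$.

**Remark 2.** Averaging does not detect the instability, since $\mathbb E[g\psi^\top]$ is symmetric positive definite for small $\alpha$. The divergence also occurs with common gains $\gamma\gg\alpha$, the tuning suggested in [1, Remark 4]. The convergence theorem of [1] is not contradicted: its excitation condition must fail in these cases.

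## IV. Application to spiking inputs

We now determine the sign of $\Lambda$ for presynaptic spike trains. Let $t_i$ be the spike times of one input, and let $W\not\equiv0$ be a Lipschitz waveform with support and values in $[0,1]$. For a small spike width $\tau_s$, define the presynaptic voltage by

$$\sigma(v_1(t))=\tau_s^2+\tfrac12\max_iW\big((t-t_i)/\tau_s\big).$$

As $\tau_s\to0$, the process $\psi$ tends to a multiple of the shot noise $\sum_if(t-t_i)$, where

$$\mathcal Lf(z)=\frac1{z^2+pz+q},\qquad p=\gamma+b,\quad q=\gamma b .$$

Appendix E shows that, in both examples below, Assumptions 1 and 2 hold for small $\tau_s$, and $\kappa$ and $\Lambda$ tend to their shot-noise values. It also contains the computations.

**Example 1 (Poisson spikes).** Let the $t_i$ be Poisson with rate $\nu$. Put $\zeta=2\nu p/q$ and $\chi=q/p^2\in(0,\frac14]$. In the shot-noise limit, $\kappa=q/(1+\zeta)$, and $\Lambda$ has the sign of

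$$
4\big(1+(5+\chi)\zeta+4\zeta^2\big)-\big(2+\chi+6\zeta+4\zeta^2\big)\Big(\frac{6}{3+4\chi}+\Big(2+\frac{32}{3(2+\chi)}\Big)\zeta+4\zeta^2\Big).\tag{6}
$$

The constant coefficient of this quartic in $\zeta$ is $10\chi/(3+4\chi)>0$. The linear coefficient is $\frac{16}3+2\chi-\frac{36}{3+4\chi}<0$, and the other three are also negative. So the quartic has exactly one positive root.

Hence, for every gain $\gamma$, there is a critical firing rate $\nu_*>0$. For sufficiently brief spikes, small fixed $\alpha$ and large $n$, the observer of [1] diverges if $\nu<\nu_*$. It converges at a rate of order $\alpha/n$ if $\nu>\nu_*$. For the values $\gamma=2$ and $b=0.1$ (in ms$^{-1}$) used in [1], the root is $\zeta\approx0.021$, which gives $\nu_*\approx1.0$ Hz.

In the regime of Corollary 1(i), the rate $\kappa/(\gamma n^2)$ tends to $b/((1+\zeta)n^2)$ as $\tau_s\to0$. This is less than $b/n^2$ whatever the gain.

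**Example 2 (Bursts).** Let the firing rate be $\nu(1+\varsigma(t))$, where $\varsigma$ is a symmetric Markov chain on $\{\pm1\}$ with covariance $e^{-|t|/T}$. Different inputs have independent chains. For all $\nu,\gamma,b>0$, the shot-noise value of $\Lambda$ is positive once $T$ is large. Sufficiently long bursts of brief spikes thus lead to the divergence of Corollary 1(iii) at any mean firing rate.

## V. Discussion

In the setting above, the saving in observer states has a price in time. The centralized observer has about $n^2$ states and a time constant bounded independently of $n$. The distributed one has $O(n)$ states and a time constant at least of order $n$. When $\Lambda>0$, $N=1$ and $\alpha$ is small, the time constant is at least $n^{2-o(1)}$, if the observer converges at all. Taking $N$ proportional to $n$, in analogy with the usual step size rule for LMS, attains the optimal order $n$ at no extra cost.

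Our analysis needs a clamped voltage, independent inputs and common gains. The bound $\alpha_0$ is not explicit, so Theorem 1 makes no claim about the particular forgetting rates simulated in [1]. We also do not determine the sign of $\lambda$ in the window $n\alpha=n^{o(1)}$. Resolving this window and treating a freely spiking postsynaptic neuron remain open.

## Appendix

### A. Proof of Proposition 1

*(i)* Put $y=x/|x|$, $h=\psi^\top y/\epsilon$ and $\rho=\frac{d}{dt}\log|x|$. Then (4) gives

$$
\rho=-\tfrac1nh\,g^\top y,\qquad \dot y=-\tfrac1nhg-\rho y,\qquad
\epsilon\dot h=\dot\psi^\top y-\langle\psi g\rangle h-\epsilon\rho h.\tag{7}
$$

Let $B$ bound $|\dot\psi_j|$, $g_j$ and $1/(\psi_jg_j)$. It can be chosen independently of $\alpha$, since $r_j$ is an average of $\psi_j^2$. On the cone $|h|\le2B^2\sqrt n$ we have $|\rho|\le2B^3$. On its boundary,
$$\epsilon\tfrac{d}{dt}|h|\le(-B+4\epsilon B^5)\sqrt n .$$
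The cone is therefore forward invariant when $\epsilon\le1/(5B^4)$.

In that case the flow carries $\psi(0)^\perp$ to a hyperplane inside the cone. Its orthogonal projector $\Pi$ satisfies $|\Pi\psi|\le2B^2\epsilon\sqrt n$. Volumes in this hyperplane have logarithmic derivative $-g^\top\Pi\psi/(n\epsilon)\ge-2B^3$, so $\lambda\ge-2B^3/(n-1)$.

For larger $\epsilon$, the trace of (4) is $-\langle\psi g\rangle/\epsilon\ge-C$, so $\lambda\ge-C/n$.

*(ii)* Append the state $e^{-c_0t}$ to the equation for $x$ in (3). This gives a homogeneous linear system. It is an exponentially decaying perturbation of the direct sum of (4) and the scalar system with exponent $-c_0$. That direct sum is almost surely Lyapunov regular [12]. An exponentially decaying perturbation of a regular system with bounded coefficients is regular and has the same exponents [13].

The initial conditions with exponent below $\lambda$ thus form a proper subspace of $\mathbb R^{n+1}$. Intersect it with the hyperplane on which the appended state equals $1$, noting that $\tilde e$ does not depend on $\hat\theta(0)$.

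*(iii)* By (3), $V=x^\top P^{-1}x$ satisfies $\dot V\le-\alpha V+\gamma^2\tilde e^2/(2\gamma-\alpha)$. Since $\mathbb E[\psi\psi^\top]$ is positive definite, the ergodic theorem shows that $\int_{(1-\eta)t}^t\Psi\Psi^\top$ dominates the identity for each $\eta\in(0,1)$ and all large $t$. Hence $\|P(t)\|\le e^{o(t)}$, and the claim follows. ∎

### B. The mean-field kernel

From now on $\alpha\le\alpha_0$ and $\epsilon\le\epsilon_0$, and these bounds will be decreased finitely many times. Let $\mathcal F_t$ be generated by the inputs up to time $t$. The inputs are conditionally independent given $\mathcal F_t$.

Call a stationary causal function $Y$ of one input *fast* if $|Y|\le C$ and, for each $\tau$, $Y(t)$ is within $Ce^{-c\tau}$ of a function of the input on $[t-\tau,t]$. The processes $\psi,\dot\psi,\ddot\psi$ are fast. So are sums and products of fast processes, and their convolutions with kernels of bounded norm $\|G\|=\int e^{c\tau}|G|(d\tau)$.

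If $Y$ is a product of boundedly many fast processes evaluated at times $\ge t$, Assumption 1 gives

$$|\mathbb E[Y\mid\mathcal F_{t-\tau}]-\mathbb EY|\le Ce^{-c\tau}.\tag{8}$$

If factors $r$ or $1/r$ are also allowed, (8) holds with $c\alpha$ in place of $c$.

Put $\delta=r-1$, so that $\delta(0)=\alpha\int_0^\infty e^{-\alpha s}(\psi(-s)^2-1)\,ds$. By (8), the martingale differences $\mathbb E[\delta(0)\mid\mathcal F_{-i}]-\mathbb E[\delta(0)\mid\mathcal F_{-i-1}]$ are bounded by $C\alpha e^{-\alpha i}$. Azuma's inequality and a direct computation give

$$\|\delta\|_{L^p}\le C_p\sqrt\alpha,\qquad \mathbb E\delta^2=\alpha\int_0^\infty K_2+O(\alpha^2).\tag{9}$$

Let $\beta=\mathbb Eg/\mathbb E\psi$ and $d=g-\beta\psi$. We have $g=\psi(1-\delta+\delta^2/r)$, and $\mathbb E[\psi\delta]=O(\alpha)$ by (8). Therefore

$$\beta=1+O(\alpha),\qquad \mathbb Ed=0,\qquad d=-\psi\delta+O(\alpha+\delta^2).\tag{10}$$

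The derivatives of $\log r$ and $\psi^2/r$ have mean zero, so

$$\mathbb E[\psi g]=1,\qquad \mathbb E[g\dot\psi]=\tfrac\alpha2\operatorname{Var}(\psi g)=\tfrac\alpha2K_2(0)+O(\alpha^{3/2}).\tag{11}$$

Finally, let $k(\tau)=\mathbb E[\psi(\tau)g(0)]$ and $l(\tau)=\mathbb E[d(\tau)g(0)]$. Note that $k(0)=1$ and $|l|\le C\sqrt\alpha$.

**Lemma 1.** *There is a kernel $G$ with $\mathcal LG=1/(\epsilon z+1+\mathcal L\dot k)$, $\|G\|\le C$ and $\epsilon|G(\tau)|\le Ce^{-c\tau}$. The process $A=G*\dot\psi$ is fast and centred. If $K_A$ is its autocorrelation, then*

$$
\mathbb EA^2=\kappa+O(\alpha+\epsilon),\qquad a_0:=\mathbb E[A\psi]=\mu/2+O(\alpha+\epsilon),
$$
$$
J_0:=\mathbb E[Ad]-\int_0^\infty lK_A=-\Lambda\alpha+O(\alpha^{4/3}+\epsilon\sqrt\alpha).
$$

*Proof.* *The kernel.* Since $K$ is positive definite, $H(z)/z=\mathcal LK(z)$ has positive real part for $\operatorname{Re}z>0$. By Assumption 2, and since $H\to1$ at infinity, $H$ has no zero in some half-plane $\operatorname{Re}z\ge-c$. The Paley–Wiener theorem [14, Ch. 2] then gives a kernel $G_0$, a unit mass at $0$ plus a function, with $\mathcal LG_0=1/H$ and $\|G_0\|\le C$.

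By (8),
$$|\mathbb E[\dot\psi(\tau)\psi(0)(\psi(-s)^2-1)]|\le C\min(e^{-c\tau},e^{-cs}).$$
With the expansion of $g$ and (8), (9), this gives $|\dot k-\dot K|\le C\alpha e^{-c\tau}$.

Let $\phi(\tau)=\epsilon^{-1}e^{-\tau/\epsilon}$. As $\dot K(0)=0$, we have $\phi*\dot K-\dot K=-\epsilon\,\phi*\ddot K$. Hence $\|\phi*\dot k-\dot K\|\le C(\alpha+\epsilon)$. A Neumann series gives $G_1$ with $\mathcal LG_1=1/(1+\mathcal L(\phi*\dot k))$ and $\|G_1-G_0\|\le C(\alpha+\epsilon)$. Then $G=\phi*G_1$ has the stated properties.

With $A_0=G_0*\dot\psi$, we have
$$A-A_0=(G_1-G_0)*\dot\psi-\epsilon\,G*\ddot\psi .$$
So $(A-A_0)/(\alpha+\epsilon)$ is fast and centred.

*Mori's identity.* Let $M=-G_0*\ddot K$. Then $\mathcal LM=z/H-z$, $M(0)=\kappa$, $\int M=0$, and
$$A_0=\dot\psi+M*\psi .$$
The spectral density of $A_0$ is $\omega^2S/|H|^2=2\operatorname{Re}\mathcal LM(i\omega)$. Thus $M$ is the autocorrelation of $A_0$ on $[0,\infty)$. It follows that $\mathbb EA_0^2=\kappa$ and, by Parseval's identity, $\mathbb E[A_0\psi]=\int_0^\infty MK=\mu/2$.

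*Expansion of $J_0$.* Replacing $A$ and $K_A$ by $A_0$ and $M$ changes $J_0$ by $O(\sqrt\alpha(\alpha+\epsilon))$. Substitute $g=d+\beta\psi$ in $l$, and use $A_0-M*\psi=\dot\psi$ and $\mathbb E[\psi\dot\psi]=0$. This gives

$$J_0=\mathbb E[g\dot\psi]-\int_0^\infty M(\tau)\,\mathbb E[d(\tau)d(0)]\,d\tau+O\big(\sqrt\alpha(\alpha+\epsilon)\big).$$

We have $|\dot\delta|\le C\alpha$. Using (10), replace $d(s)$ by $-\psi(s)\delta(-C\log(1/\alpha))$ for $s\in\{0,\tau\}$, and then apply (8). We obtain
$$\mathbb E[d(\tau)d(0)]=K(\tau)\,\mathbb E\delta^2+O\big(\alpha^{3/2}(\tau+\log(1/\alpha))\big).$$
Now (9) and (11) give the result. ∎

### C. Fluctuation estimates

Choose $x(0)$ uniformly among the unit vectors in the cone of Appendix A. Use an independent randomization for this, and include it in every $\mathcal F_t$. Almost surely this solution has exponent $\lambda$. Since $|\rho|\le C$,

$$\lambda=\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\rho\,dt.\tag{12}$$

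Adapting a notation from random matrix theory, we write $X\prec a$, or $X=O_\prec(a)$, if
$$\|X\|_{L^p}\le C_{p,\eta}\,n^\eta a\quad\text{for all }p\ge1,\ \eta>0,$$
uniformly in $n,\alpha,\epsilon$ and in all sufficiently late times. Such bounds are preserved by products, by conditional expectations, by maxima over $j$, and by integration over intervals of length $O(\log n)$.

If $\alpha<n^{-2}$, every $\alpha$ in an error bound below is to be read as $n^{-2}$. This does not affect (5), because $\epsilon\ge1/(\gamma n)$. Errors of order $n^{-8}$ can then always be dropped.

Set
$$\ell=C_1\log n,\qquad L=\ell/\alpha,\qquad m=\min\big(1,(n\alpha)^{-1/2}\big),\qquad \Delta=\sqrt{\alpha/n}.$$
Here $C_1$ is so large that the exponential bounds of Appendix B are $O(n^{-10})$ at lag $\ell$, or at lag $L/2$ when $r$ is involved. It does not depend on $\alpha_0$ or $\epsilon_0$. We will use

$$\alpha m\le\Delta,\qquad \sqrt{n\alpha}\,m\le\min(1,n\Delta).\tag{13}$$

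**Lemma 2.** *We have $h\prec1$ and $|\dot y|\prec n^{-1/2}$. For $t-t_0\in[\ell,3\ell]$,*

$$h(t)=A(t)^\top y(t_0)+O_\prec(n^{-1/2}).\tag{14}$$

*Proof.* Let $Z=h|x|$. Then $\epsilon\dot Z=\dot\psi^\top x-\langle\psi g\rangle Z$ and $x(s)=x(t_0)-\frac1n\int_{t_0}^sgZ$. Therefore

$$\epsilon\dot Z(s)+Z(s)+\int_{t_0}^s\dot k(s-s')Z(s')\,ds'=\dot\psi(s)^\top x(t_0)-\mathcal E(s),$$

where

$$\mathcal E(s)=\langle\psi(s)g(s)\rangle^\circ Z(s)+\int_{t_0}^s\langle\dot\psi(s)g(s')\rangle^\circ Z(s')\,ds' .$$

Solving with Lemma 1 gives

$$Z(t)=A(t)^\top x(t_0)-\int_{t_0}^tG(t-s)\mathcal E(s)\,ds+O(n^{-9})|x(t_0)|.\tag{15}$$

By Hoeffding's inequality, the centred averages in $\mathcal E$ are $O_\prec(n^{-1/2})$. The same inequality, applied conditionally on $\mathcal F_{t_0}$ together with (8), gives $A(t)^\top y(t_0)\prec1$.

Let $D$ be the largest ratio $|x(s)|/|x(s')|$ over $s,s'\in[t-3\ell,t]$. Since $|h|\le C\sqrt n$, (15) shows that $h(t)\prec a$ whenever $D\prec a$. We use this twice.

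First, $\rho=-\frac1nh(g-\psi)^\top y-\frac\epsilon nh^2$, so $|\rho|\le C(\langle\delta^2\rangle^{1/2}+\epsilon)$. Apply Hoeffding's inequality to the independent variables $(3\ell)^{-1}\int_{t-3\ell}^t\delta_j^2$. For small $\alpha_0$ and $\epsilon_0$, it gives
$$\log D\le C(\sqrt{\alpha_0}+\epsilon_0)\,\ell\le\tfrac1{10}\log n$$
outside an event of probability $e^{-cn}$. Always $D\le n^C$. So $D\prec n^{1/10}$, and $h\prec n^{1/10}$.

Second, (7) now gives $\rho\prec n^{-2/5}$. By Markov's inequality, $D\le2$ outside an event of probability smaller than any power of $1/n$. So $D\prec1$ and $h\prec1$.

By (7), $\rho$ and $|\dot y|$ are $O_\prec(n^{-1/2})$, and hence so is $D-1$. Dividing (15) by $|x(t)|$ gives (14). ∎

Call $Y$ *local* at time $t$ if it is a polynomial, of bounded degree and with bounded coefficients, in fast processes, $r$ and $1/r$, evaluated within $5\ell$ of $t$.

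**Lemma 3.** *Let $Y$ be local at time $t$, and write $y=y(t)$.*

*(i) If $\mathbb EY_1=0$ and $Y_1\prec a$ with $a\ge n^{-2}$, then $Y^\top y\prec a\sqrt n\,m$ and $\mathbb E\sum_jY_jy_j^2\prec am$.*

*(ii) In all cases, $Y^\top y\prec1$.*

*(iii) We have $\rho\prec1/n$ and $\mathbb E[h(t)\mid\mathcal F_{t-2\ell}]\prec1/n$.*

*Proof.* *(i)* If $m=1$, use $\max_j|Y_j|\prec a$. So let $n\alpha>1$. With $\xi=y(s-\ell)$, (7) and Lemma 2 give

$$\dot y(s)=-\tfrac1n\big(A(s)^\top\xi\big)\big(g(s)-\xi\,\xi^\top g(s)\big)+O_\prec(1/n)$$

in Euclidean norm. Given $\mathcal F_{s-\ell}$, the mean of $(A^\top\xi)g_j$ is $\xi_j\mathbb E[A_jg_j\mid\mathcal F_{s-\ell}]+O(n^{-9})$. Hence $|\mathbb E[\dot y(s)\mid\mathcal F_{s-\ell}]|\prec1/n$.

Along each progression $s=s_0+i\ell$, the vectors $\dot y(s)-\mathbb E[\dot y(s)\mid\mathcal F_{s-\ell}]$ are martingale differences of norm $O_\prec(n^{-1/2})$. Burkholder's square function inequality holds in Hilbert space with dimension-free constants [15]. Applying it and integrating over $s_0$, we get

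$$|y(t)-y(t-L)|\prec L/n+\sqrt{L/n}\prec m .$$

So $y$ may be replaced by $y(t-L)$, at a cost within the claimed bounds. Given $\mathcal F_{t-L}$, the $Y_j$ are independent with means $O(n^{-10})$. Therefore $\mathbb E\sum_jY_jy_j(t-L)^2=O(n^{-10})$. The square function inequality also gives $Y^\top y(t-L)\prec a\le a\sqrt n\,m$.

*(ii)* Let $Y'$ be $Y$ with $r$ replaced by $1$. Then $Y_1-Y'_1\prec\sqrt\alpha$, so the centred part of $Y-Y'$ contributes $O_\prec(1)$ by (i) and (13). For the centred part of $Y'$, replace $y$ by $y(t-6\ell)$ at cost $O_\prec(1)$, and use Hoeffding's inequality conditionally.

What remains is $(\mathbb EY_1)\sum_jy_j$. By the case just treated,
$$\mathbb E\psi_1\sum_jy_j=\epsilon h-\sum_j(\psi_j-\mathbb E\psi_1)y_j\prec1 .$$

*(iii)* The bound on $\rho$ follows from (7) and (ii). The norm ratios in (15) are then $1+O_\prec(1/n)$. Take $t_0=t-\ell$ in (15) and divide by $|x(t)|$. The term $A(t)^\top y(t_0)$ has conditional mean $O(n^{-9})$.

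Up to $O_\prec(1/n)$, the rest is an integral, of total weight $O(\ell)$, of terms $\langle Y\rangle^\circ h(s)$ with $Y$ local and $s\in[t-\ell,t]$. Let $\xi=y(t-2\ell)$. By (14), replacing $h(s)$ by $A(s)^\top\xi$ costs $O_\prec(1/n)$. Conditional independence and (ii) give

$$\mathbb E\big[\langle Y\rangle^\circ A(s)^\top\xi\mid\mathcal F_{t-2\ell}\big]=\tfrac1n\,\mathbb E\Big[\sum_j(Y_j-\mathbb EY_1)A_j(s)\xi_j\Bigm|\mathcal F_{t-2\ell}\Big]+O(n^{-9})\prec\tfrac1n .\qquad∎$$

### D. Proof of Theorem 1

Write $\overline{\mathbb E}X=\lim T^{-1}\int_0^T\mathbb EX\,dt$, along a sequence $T\to\infty$ for which the finitely many averages below converge. Define

$$J=\overline{\mathbb E}[h\,d^\top y],\qquad Q=\sum_j\delta_jy_j^2,\qquad \bar Q=\overline{\mathbb E}Q .$$

By (7), $n\rho=-h\,d^\top y-\beta\epsilon h^2$. By (14) and (8),

$$\mathbb E[h(t)h(t-\tau)]=K_A(\tau)+O_\prec(n^{-1/2}),\qquad 0\le\tau\le2\ell.\tag{16}$$

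Hence (12) becomes

$$n\lambda=-J-\beta\epsilon\,\mathbb EA^2+O_\prec(\epsilon/\sqrt n).\tag{17}$$

We derive two relations between $J$ and $\bar Q$. The quantity $Q$ measures whether the error sits on synapses with low or high gain.

*First relation.* Let $t_0=t-2\ell$, $\xi=y(t_0)$ and $\bar d=\mathbb E[d(t)\mid\mathcal F_{t_0}]$. By (7),

$$d(t)^\top y(t)=d(t)^\top\xi-\int_{t_0}^t\langle d(t)g(s)\rangle h(s)\,ds-\int_{t_0}^t\rho(s)\,d(t)^\top y(s)\,ds .$$

Lemma 3(i) and (13) show that $d(t)^\top y(s)$ and $\bar d^\top\xi$ are $O_\prec(\min(1,n\Delta))$. The last integral is therefore $O_\prec(\Delta)$. Also $\langle d(t)g(s)\rangle=l(t-s)+O_\prec(\Delta)$ by independence. Thus, at time $t$,

$$h\,d^\top y=h\,\bar d^\top\xi+h\,(d-\bar d)^\top\xi-\int_0^{2\ell}l(\tau)h(t)h(t-\tau)\,d\tau+O_\prec(\Delta).\tag{18}$$

By Lemma 3(iii), the first term on the right has conditional mean $O_\prec(\Delta)$ given $\mathcal F_{t_0}$. Conditional independence gives $(d-\bar d)^\top\xi\prec\sqrt\alpha$, and the integral is also $O_\prec(\sqrt\alpha)$. In particular,

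$$\mathbb E[h\,d^\top y\mid\mathcal F_{t_0}]\prec\sqrt\alpha.\tag{19}$$

By (16), the integral in (18) has mean $\int_0^\infty lK_A+O_\prec(\Delta)$. By (14) and conditional independence, the second term has mean $\mathbb E\sum_j\xi_j^2A_jd_j+O_\prec(\Delta)$.

Using (10) and $|\dot\delta|\le C\alpha$, write
$$A_jd_j=-A_j\psi_j\,\delta_j(t_0)+Y_j .$$
Here $Y$ is local, $Y_1\prec\alpha$, and $\mathbb EY_1=\mathbb E[Ad]+O(n^{-10})$. By (8), the first part contributes $-a_0\mathbb EQ(t_0)$. By Lemma 3(i) and (13), the second contributes $\mathbb E[Ad]+O_\prec(\Delta)$. Averaging over $t$,

$$J=J_0-a_0\bar Q+O_\prec(\Delta).\tag{20}$$

*Second relation.* Since $\delta g=\psi-g$, we have exactly

$$n\dot Q=-n\alpha Q+n\alpha\sum_j(\psi_j^2-1)y_j^2+2h(g-\psi)^\top y-2n\rho Q.\tag{21}$$

We estimate the last three terms in turn.

- The sum $\sum_j(\psi_j(t)^2-1)y_j(s)^2$ has mean $O(n^{-10})$ at $s=t-\ell$. By (7) and Lemma 3(ii), (iii), its derivative in $s$ is $O_\prec(1/n)$. So the first of these terms has mean $O_\prec(\alpha)$.
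- By (10), $h(g-\psi)^\top y=h\,d^\top y+O_\prec(\alpha)$.
- We have $-n\rho Q=(h\,d^\top y+\beta\epsilon h^2)Q$, with $h\,d^\top y\prec1$, $Q\prec\sqrt\alpha$ and $Q(t)-Q(t_0)\prec\alpha+\Delta$. By (19), this term has mean $O_\prec(\alpha+\Delta+\epsilon\sqrt\alpha)$.

As $Q$ is bounded, $\overline{\mathbb E}\dot Q=0$. So (21) gives

$$n\alpha\bar Q=2J+O_\prec(\alpha+\Delta+\epsilon\sqrt\alpha).\tag{22}$$

*Conclusion.* By Lemma 1, $J_0=O(\alpha+\epsilon\sqrt\alpha)$ and $a_0\ge\mu/4$. Eliminating $J$ between (20) and (22) gives
$$(n\alpha+2a_0)\bar Q\prec\alpha+\Delta+\epsilon\sqrt\alpha .$$
Since $n\alpha+2a_0\ge c\max(1,\sqrt{n\alpha})$, it follows that $\bar Q\prec\Delta+\epsilon/\sqrt n$. Then (17) and (20) give

$$n\lambda=-J_0-\beta\epsilon\,\mathbb EA^2+O_\prec(\Delta+\epsilon/\sqrt n),$$

and (5) follows from Lemma 1 and (10). ∎

### E. Computations for the examples

*The limit $\tau_s\to0$.* In both examples the voltage depends only on the spikes in the last $\tau_s$ time units. Assumption 1 therefore follows from the mixing of the spike train.

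We have $s_1(t)/\tau_s\le C\big(1+\sum_{t_i\le t}e^{-b(t-t_i)}\big)$. This ratio converges, almost surely and with all moments, to a positive multiple of $\sum_{t_i\le t}e^{-b(t-t_i)}$. Resampling the spikes before $t-\tau$ changes it by $O(e^{-c\tau})$ in every moment, uniformly in $\tau_s$.

Hence $\kappa$ converges, and $\dot K$ and $K_2$ converge pointwise under a common exponential bound. It follows that $H(i\omega)$ converges uniformly and that $\omega S$ converges in $L^2$. In both limits $S>0$, so $|H(i\omega)|$ is bounded below. Thus Assumption 2 holds for small $\tau_s$, and $\mu$ and $\Lambda$ converge.

*Example 1.* The moments of $f$ are
$$F_k=\int f^k=k!\Big/\prod_{i=0}^k\big(ib+(k-i)\gamma\big).$$
The shot noise has mean $\nu F_1$ and variance $\nu F_2$. The squared mean is $\zeta$ times the variance. After normalization,

$$S(\omega)=\frac{2pq}{1+\zeta}\,|\mathcal Lf(i\omega)|^2,\qquad H(z)=\frac{z^2+pz+q\zeta/(1+\zeta)}{z^2+pz+q}.$$

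Integrating these rational functions gives $\kappa=q/(1+\zeta)$ and

$$\mu=\frac{4q/p}{2+\chi+6\zeta+4\zeta^2}.$$

By Campbell's formula, the joint cumulants of the shot noise at times $0$ and $\tau$ are $c_{ik}(\tau)=\nu\int f(t)^if(t+\tau)^k\,dt$. Before normalization,
$$K_2=c_{22}+2c_{11}^2+2\nu F_1(c_{12}+c_{21})+4\nu^2F_1^2c_{11}.$$
After normalization, this yields

$$(1+\zeta)^2K_2(0)=\frac{6}{(3+4\chi)\zeta}+2+\frac{32}{3(2+\chi)}+4\zeta,$$
$$(1+\zeta)^2\int_0^\infty K_2=\frac pq\Big(\frac1\zeta+5+\chi+4\zeta\Big).$$

Substituting in the definition of $\Lambda$ and clearing denominators gives (6).

*Example 2.* Here constants may depend on $\nu$, but not on $T$. Before normalization, the modulation adds $\nu^2e^{-|\tau|/T}$, smoothed by $f$ and its reflection, to the Poisson autocorrelation. The added term has a nonnegative spectrum and bounded total variation. Hence $S\ge c|\mathcal Lf|^2$ and $|H|\le C$ on the imaginary axis, so $\mu\ge c$. Also $K_2(0)\le C$.

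Next,
$$\int_0^\infty K_2=\lim_{t\to\infty}\frac1{2t}\operatorname{Var}\int_0^t\psi^2 .$$
Conditioning on $\varsigma$, and then keeping only the part that is odd in $\varsigma$, can only decrease this variance. Before normalization, the odd part of $\mathbb E[\psi^2\mid\varsigma]$ is $(\nu f^2+2\nu^2F_1f)*\varsigma$. Thus $\int_0^\infty K_2\ge cT$, and $\Lambda>0$ for large $T$.
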